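# An Entropy Law for the Worst-Case Convergence of Gradient Boosting with Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Mazumder proved that the Gradient Boosting Machine (GBM) and its randomized variants converge linearly, at a rate set by the Minimal Cosine Angle (MCA) of the weak-learners. We determine how small this quantity can be for decision trees. For $n$ samples and trees of depth $\alpha\log_2 n$, with $0<\alpha<1$, the worst-case MCA is $\exp(-n^{h(\alpha)})$ up to polylogarithmic factors in the exponent. Here $h(\alpha)=1$ for $\alpha\le 1/2$, and $h(\alpha)$ is the binary entropy of $\alpha$ for $\alpha\ge1/2$. The same law gives the worst-case number of boosting iterations and the smallest positive margin. The lower bound is an explicit dataset that the trees can fit exactly, but on which every selection rule and every descent step-size rule stalls near the initial loss. The matching upper bound holds for any number of real-valued features. The construction also raises Podolskii's lower bound on the weights of polynomial threshold functions of $p$ variables from $2^{\Omega(2^{2p/5})}$ to $2^{\Omega(2^p/p^{5/2})}$, against the upper bound $2^{O(p2^p)}$.

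## 1 Introduction

Gradient boosting [9] builds a predictor by adding one weak-learner at a time, and in most applications the weak-learners are decision trees of bounded depth. Lu and Mazumder [15] analyzed GBM and a randomized version, RGBM, which searches only a random subset of the weak-learners in each iteration. Their linear rate depends on the weak-learners through a single number, the MCA.

They evaluate the MCA for orthogonal bases and for the family of all $\{-1,0,1\}$-vectors, but not for trees. This leaves two questions. How many iterations does the guarantee allow for trees of a given depth? Could a better analysis, selection rule or step-size reduce that number substantially? We answer both in the worst case over datasets. We first recall the setting and then state the main result.

### 1.1 Gradient Boosting with Decision Trees

Let $X=(x_1,\dots,x_n)$ be a sample in $\mathbb R^p$, with repetitions allowed, and let $y_1,\dots,y_n$ be its labels. A *tree of depth $d$* makes at most $d$ tests of the form "$x_g\le s$" along each path from the root to a leaf. We identify a function with its vector of predictions on the sample.

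As weak-learners we take the trees of depth $d$ with leaf values $\pm1$. For $d=1$ these are the stumps of [15], and real leaf values are covered by Remark 2.3. They give finitely many vectors $b_1,\dots,b_K$, whose span we denote by $V_d(X)$. The MCA is
$$\Theta(X,d)=\min_{0\ne v\in V_d(X)}\ \max_{j\in[K]}\ |\cos(v,b_j)| .$$

GBM minimizes $L(f)=\sum_i\ell(y_i,f(x_i))$ over $V_d(X)$. It starts from $f^0=0$ and repeatedly adds the weak-learner best aligned with the negative gradient, with a step-size found by line search. Let $L^*$ be the minimum. If $\ell$ is $\sigma$-smooth and $\mu$-strongly convex in the prediction, then by [15, Section 4],
$$L(f^M)-L^*\le\Big(1-\frac{\mu}{\sigma}\,\Theta(X,d)^2\Big)^M\big(L(f^0)-L^*\big).\tag{1}$$

### 1.2 The Worst-Case Minimal Cosine Angle

Let $\theta(n,d)$ be the minimum of $\Theta(X,d)$ over all samples of size $n$, with any number of features. Logarithms are to base 2. Put $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$ and
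$$h(\alpha)=\begin{cases}1,&0\le\alpha\le 1/2,\\ H(\alpha),&1/2\le\alpha\le1,\\ 0,&\alpha\ge1.\end{cases}$$

**Theorem 1.1.** *Write $\alpha=d/\log n$. For each $\varepsilon\in(0,1/2)$ there is a constant $C$ such that, for all large $n$ and all $1\le d\le(1-\varepsilon)\log n$,*
$$\frac{n^{h(\alpha)}}{(\log n)^C}\ \le\ \log\frac1{\theta(n,d)}\ \le\ n^{h(\alpha)}(\log n)^C .$$
*Moreover, $\log(2/\theta(n,d))=n^{h(\alpha)+o(1)}$ as $n\to\infty$, uniformly over all $d\ge1$.*

There are thus two critical depths. Up to depth $\frac12\log n$, trees are essentially no better than stumps in the worst case, although they may have $\sqrt n$ leaves. Beyond that depth the exponent decreases continuously, and it reaches zero at depth $\log n$.

| $\alpha$ | $\le 0.5$ | $0.6$ | $0.7$ | $0.8$ | $0.9$ | $\ge1$ |
|---|---|---|---|---|---|---|
| $h(\alpha)$ | $1$ | $0.971$ | $0.881$ | $0.722$ | $0.469$ | $0$ |

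Corollary 4.2 shows that the same exponent governs the actual number of iterations, so it cannot be lowered by replacing the MCA in (1) with another quantity.

### 1.3 Related Literature

**Convergence of Boosting:** Linear rates that precede (1) appear in [8, 23], and the MCA also controls the accelerated method of [14]. Zozoulenko et al. [25] note that shallow trees admit no universal positive bound on their cosine with an arbitrary direction, and they turn to a random model. Our hard directions lie in the span of the trees, as the MCA requires. Mukherjee, Rudin and Schapire [16] give a $\{-1,0,1\}$-matrix of abstract weak-learners on which AdaBoost needs $\Omega(2^n/\log n)$ rounds. We follow them in deducing a bound on iterations from a bound on coefficients. With trees, however, one cannot prescribe the matrix, because every conjunction of $d$ splits is available to the algorithm.

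**Weights of Threshold Functions:** Cramer's rule gives $\log(1/\theta(n,d))=O(n\log n)$ at every depth. For linear forms, bounds of this type are tight by Håstad [11] and Alon and Vũ [2]; at $d=1$ their estimates are finer than ours. The closest work for growing degree is by Podolskii [20, 21]. He constructs Boolean functions of $p$ variables whose threshold representations of a suitable degree need weight $2^{\Omega(2^{2p/5})}$, and he records the upper bound $2^{O(p2^p)}$. We know of no later improvement. On the sample $\{0,1\}^p$, his lower bound corresponds to the exponent $2/5$ in place of $h(\alpha)$.

**Polynomials on Finite Sets:** The smallest possible *dimension* of the space of degree-$d$ polynomials on $n$ points of the cube is known [3, 10, 13]. The corresponding codimension is a binomial tail, which is the source of the entropy in Theorem 1.1. Dimension alone does not control the size of coefficients. The partial identification method of Wigderson and Yehudayoff [24] does control it, and yields $\theta(n,d)\ge n^{-O(\log n)}$ once $d\ge\log n$. That range of Theorem 1.1 should be credited to them. To reach smaller depths we use random costs, as in the isolation lemma [17]. Our shifting argument follows Ta-Shma's proof of that lemma [22] and the exponential perturbations of Kalai and Vempala [12].

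**Doubling Chains:** Chains of gadgets that each double a coefficient have been used to build simplicial complexes with large torsion [19] or small spectral gap [4]. Colorings have been used to fit such chains, and long paths of simplices, on few vertices [6, 19]. Our construction uses both ideas, with sets whose size is proportional to the number of vertices.

### 1.4 Contributions

1. We construct datasets that trees of depth $\alpha\log n$ interpolate, but on which boosting stalls for $\exp(n^{h(\alpha)}/\mathrm{polylog}\,n)$ iterations. For $\alpha\ge1/2$ they have at most $\log n$ binary features.

2. We prove a matching guarantee for all datasets. It improves on the determinant bound by a power of $n$ in the exponent for every fixed $\alpha\in(1/2,1)$.

3. We show that the same law holds for margins. We also determine the logarithm of the largest weight of a degree-$\lfloor\alpha p\rfloor$ threshold function, up to a factor polynomial in $p$.

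**Notation:** We write $[q]=\{1,\dots,q\}$ and $\binom p{\le D}=\sum_{j\le D}\binom pj$. A binomial coefficient $\binom ab$ is zero unless $0\le b\le a$. Points of $\{0,1\}^p$ are identified with subsets of $[p]$. We put $x^S=\prod_{j\in S}x_j$, and $P_S$ is the coefficient of $x^S$ in a multilinear polynomial $P$. The *length* of a linear combination is the sum of the absolute values of its coefficients. A family of sets is *down-closed* if it contains all subsets of its members.

## 2 Tree Ensembles in the Coefficient Space

It is convenient to replace angles by sizes of coefficients.

**Definition 2.1.** The *weight* of $v\in V_d(X)$ is
$$\|v\|_{(d)}=\min\Big\{\|\beta\|_1:\ v=\sum_j\beta_jb_j\Big\}.$$
We put $\Gamma(X,d)=\max\{\|v\|_{(d)}:v\in V_d(X),\ \|v\|_\infty\le1\}$.

Repeating sample points does not change $\Gamma$. A depth-$d$ tree $b$ with real leaf values satisfies
$$\|b\|_{(d)}\le\|b\|_\infty .\tag{2}$$
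To see this, set the values of its empty leaves to zero, and note that a cube is the convex hull of its vertices.

The next proposition is a form of the dual description of the MCA in [15].

**Proposition 2.2.** *For every sample of size $n$,*
$$\frac1{\sqrt n\,\Gamma(X,d)}\le\Theta(X,d)\le\frac1{\Gamma(X,d)} .$$

**Proof.** On $V_d(X)$, the norm $\max_j|\langle v,b_j\rangle|$ is dual to $\|v\|_{(d)}$. Hence the former is at least $a\|v\|_2$ for all $v$ exactly when the latter is at most $\|v\|_2/a$ for all $v$. Since $\|b_j\|_2=\sqrt n$, the largest such $a$ is $\sqrt n\,\Theta$. Therefore $\sqrt n\,\Theta=\min_{v\ne0}\|v\|_2/\|v\|_{(d)}$. Now use $\|v\|_\infty\le\|v\|_2\le\sqrt n\|v\|_\infty$. ∎

**Remark 2.3.** By (2), admitting trees with real leaf values increases the MCA by a factor of at most $\sqrt n$, so Theorem 1.1 also holds for regression trees. The rate of RGBM in [15] involves a quantity $\Theta_{\mathcal F}$, in which the largest cosine is replaced by an average of the sorted group maxima with non-increasing weights. With $G$ groups this gives $\Theta/G\le\Theta_{\mathcal F}\le\Theta$.

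## 3 Machinery: Snakes, Halving Chains and Integer Normal Forms

Sections 3.1 and 3.2 prepare the hard datasets. Section 3.3 prepares the guarantee for all datasets.

### 3.1 Snakes

**Definition 3.1.** A *snake* is a sequence of distinct sets $Z_0,Z_1,\dots$ of equal size, in which each *link* $Z_t\cap Z_{t+1}$ has one element fewer than $Z_t$ and lies in no term other than $Z_t$ and $Z_{t+1}$.

A logarithmic number of auxiliary elements is enough to turn a Gray code into a snake.

**Proposition 3.2.** *Suppose that $N=\binom qr\ge3$ and $2^s\ge4q$. Then there is a snake with at least $N+2$ terms, consisting of $(r+s+1)$-subsets of a set of size $q+2s+2$.*

**Proof.** List all $r$-subsets of $[q]$ as $A_1,\dots,A_N$ so that consecutive sets differ by exchanging one element. The classical revolving-door order does this [5].

For distinct $t,t'\in[N-1]$, draw an arc $t\to t'$ if $A_t\cap A_{t+1}$ is contained in $A_{t'}$ or in $A_{t'+1}$. An $(r-1)$-set lies in at most $q$ of the sets $A_u$. Each of these gives at most two indices $t'$, and $t$ itself is excluded, so all out-degrees are below $2q$. Every subgraph of the underlying graph therefore has a vertex of degree below $4q$. Greedy coloring gives colors $\kappa_t\in\{0,1\}^s$ that differ along every arc. In particular, $\kappa_t\ne\kappa_{t+1}$.

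A *state* is a pair $(A,\omega)$, where $A$ is an $r$-subset of $[q]$ and $\omega\in\{0,1\}^{s+1}$. We encode it as the set
$$A\cup\{(i,\omega_i):i\in[s+1]\}\ \subseteq\ [q]\cup\big([s+1]\times\{0,1\}\big).$$
Write $\kappa1$ for the color $\kappa$ followed by the bit $1$. Start at $(A_1,\kappa_11)$, and for $t=1,\dots,N-1$ do the following.

1. Move from $(A_t,\kappa_t1)$ to $(A_{t+1},\kappa_t1)$.
2. If $t<N-1$, flip the last bit to $0$. Then flip, one at a time, the bits in which $\kappa_t$ and $\kappa_{t+1}$ differ. Finally flip the last bit back to $1$.

The visited states are distinct, and there are at least $4(N-2)+2\ge N+2$ of them. The link of a bit flip specifies $A$ and all bits but one, so only two states contain it.

Consider instead the link of the move from $A_t$ to $A_{t+1}$. A visited state that contains it has last bit $1$, so it equals $(A_u,\kappa_{t'}1)$ for some $t'$ and some $u\in\{t',t'+1\}$. It also satisfies $\kappa_{t'}=\kappa_t$ and $A_u\supseteq A_t\cap A_{t+1}$. The coloring forces $t'=t$, as required. ∎

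### 3.2 Halving Chains

We now place a small gadget at each term of a snake. For integers $p$ and $D$, define
$$N(p,D)=\binom{p-2s-6}{D-s-2},\qquad\text{where } s=\lceil\log(4p)\rceil .$$
The estimate $\log\binom ab=aH(b/a)+O(\log a)$ shows that
$$\log N(p,D)=pH(D/p)+O(\log p)\tag{3}$$
as $p\to\infty$, uniformly when $D/p$ stays in a compact subset of $(0,1)$.

**Proposition 3.3.** *Suppose that $N=N(p,D)\ge3$. There are a set $Y\subseteq\{0,1\}^p$ of size $\binom p{\le D}$, a vector $c\in\mathbb R^Y$ and a $D$-set $R^*\subseteq[p]$ with the following properties.*

*(a) Every function on $Y$ is the restriction of a multilinear polynomial of degree at most $D$.*

*(b) Some entry of $c$ equals $-1$.*

*(c) Every multilinear polynomial $P$ of degree at most $D$ satisfies*
$$\sum_{x\in Y}c_xP(x)=(-1/2)^N P_{R^*}.$$

**Proof.** Proposition 3.2 gives a snake $Z_0,\dots,Z_{N+1}$ of $(D-1)$-subsets of $[p-4]$. Name the other four elements of $[p]$ as $a_0,a_0',a_1,a_1'$, and read their subscripts modulo 2. For $0\le t\le N$, define four sets of size $D+1$:
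$$\begin{aligned}E_t^1&=Z_t\cup\{a_t,a_t'\},& E_t^2&=Z_t\cup\{a_t,a_{t+1}\},\\ E_t^3&=Z_t\cup\{a_t,a_{t+1}'\},& E_t^4&=Z_t\cup\{a_{t+1},a_{t+1}'\}.\end{aligned}$$
Let $\mathcal E$ be the family of all these sets. Let $\mathcal R$ consist of the $D$-sets in the left column of the following table, for $0\le t\le N$.

| Member of $\mathcal R$ | Members of $\mathcal E$ that contain it |
|---|---|
| $Z_t\cup\{a_t\}$ | $E_t^1,\ E_t^2,\ E_t^3$ |
| $Z_t\cup\{a_{t+1}\}$ | $E_t^2,\ E_t^4$ |
| $Z_t\cup\{a_{t+1}'\}$ | $E_t^3,\ E_t^4$ |
| $(Z_t\cap Z_{t+1})\cup\{a_{t+1},a_{t+1}'\}$ | $E_t^4$, and also $E_{t+1}^1$ if $t<N$ |

The first three rows hold because the sets $Z_t$ are distinct and of equal size. The last row holds by the defining property of a snake. Let $R^*$ be the set in the last row with $t=N$. Both families have $4(N+1)$ members, so
$$Y=\big(\{x\subseteq[p]:|x|\le D\}\setminus\mathcal R\big)\cup\mathcal E$$
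has the stated size.

For $c\in\mathbb R^Y$ and $|S|\le D$, consider the moment
$$m_S(c)=\sum_{x\in Y}c_x\,x^S=\sum_{x\in Y,\ x\supseteq S}c_x .$$
If $S\in\mathcal R$, only the members of $\mathcal E$ listed in the table contribute. The moments in the first three rows vanish exactly when
$$\big(c_{E_t^1},c_{E_t^2},c_{E_t^3},c_{E_t^4}\big)=\eta_t\,(2,-1,-1,1)$$
for some scalar $\eta_t$. The moment in the last row is then $\eta_t+2\eta_{t+1}$ for $t<N$, and it is $\eta_N$ for $t=N$.

If $S\notin\mathcal R$, then $S\in Y$, and $m_S(c)=0$ is equivalent to
$$c_S=-\sum_{x\in Y,\ x\supsetneq S}c_x.\tag{4}$$
Given $c$ on $\mathcal E$, the equations (4) have a unique solution, found in order of decreasing $|S|$.

Take $\eta_t=(-1/2)^t$ and extend $c$ by (4). Every moment vanishes except $m_{R^*}(c)=(-1/2)^N$, and $c_{E_0^2}=-1$. This proves (b) and (c).

If all moments of some vector vanish, then $\eta_N=0$, hence every $\eta_t=0$, and (4) shows that the vector is zero. The square matrix $(x^S)_{x\in Y,\,|S|\le D}$ is therefore invertible, which proves (a). ∎

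### 3.3 Integer Normal Forms

In this subsection $X\subset\mathbb R^p$ is any set of at most $n$ points, where $n\ge2$, and $\nu=\lceil\log n\rceil$. Choose at most $n-1$ splits that together separate all pairs of points. Let $z_1,\dots,z_q\in\{0,1\}^X$, with $q\le2n$, be the indicators of both sides of these splits. The monomial $z^S=\prod_{j\in S}z_j$ is a tree of depth $|S|$ with leaf values $0$ and $1$. Let $e_x$ be the indicator of the point $x$.

We begin with a variant of the argument of Wigderson and Yehudayoff [24].

**Proposition 3.4.** *Each $e_x$ is an integer combination, of length at most $n^\nu$, of monomials of degree at most $2\nu$.*

**Proof.** Let $X_T=\{x\in X:z^T(x)=1\}$. For each $x$, choose $T(x)$ to minimize $(3/2)^{|T|}|X_T|$ subject to $x\in X_T$, and let $\varphi(x)$ be the minimum. Comparison with $T=\emptyset$ gives $1\le\varphi(x)\le n$, and hence $|T(x)|\le2\nu$.

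Let $x'\ne x$ lie in $X_{T(x)}$, and take a split that separates $x'$ from $x$. By minimality, the side containing $x$ holds at least two thirds of $X_{T(x)}$. The side containing $x'$ then holds at most one third, so $\varphi(x')\le\varphi(x)/2$. Now write
$$e_x=z^{T(x)}-\sum_{x'\in X_{T(x)}\setminus\{x\}}e_{x'} .$$
We claim that this yields length at most $n^j$, where $j=\lfloor\log\varphi(x)\rfloor\le\nu$. If $j=0$, the sum is empty. Otherwise induction on $j$ gives length at most $1+(n-1)n^{j-1}\le n^j$. ∎

Gaussian elimination gives a down-closed basis of monomials, but with no useful bound on the coefficients. The next proposition shows that a slightly larger down-closed family allows coefficients that are both integral and small.

**Proposition 3.5.** *There is a down-closed family $\mathcal D$ of at most $24n\nu$ subsets of $[q]$ such that each $e_x$ is an integer combination of $\{z^S:S\in\mathcal D\}$ of length at most $2^{C_0\nu^4}$. Here $C_0$ is an absolute constant.*

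**Proof.** Put $B=4n\nu$. For costs $w\in\mathbb R^q$, write $w(S)=\sum_{j\in S}w_j$. For $\delta\ge0$, call $T$ *$\delta$-reducible* if $z^T$ is an integer combination, of length at most $B$, of monomials $z^S$ with $w(S)<w(T)-\delta$. The empty combination is allowed. Let $\mathcal D_\delta(w)$ be the family of sets that are not $\delta$-reducible.

*Step 1: if $w\ge0$, then $\mathcal D_\delta(w)$ is down-closed.* Suppose that $T$ is $\delta$-reducible and $T'$ is disjoint from $T$. Multiply a reduction of $z^T$ by $z^{T'}$. We have $z^Sz^{T'}=z^{S\cup T'}$ and $w(S\cup T')\le w(S)+w(T')<w(T\cup T')-\delta$. So $T\cup T'$ is $\delta$-reducible.

*Step 2: if all the numbers $w(S)$ are distinct, then $|\mathcal D_0(w)|\le B$.* Suppose that $\mathcal D_0(w)$ has $B+1$ members. The $2^{B+1}$ subset sums of their monomials take at most $(B+2)^n\le2^{4\nu n}=2^B$ values, so two of them coincide. Canceling common terms gives a nonempty relation with coefficients $\pm1$. Its most costly member is $0$-reducible, a contradiction.

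*Step 3: shifting the costs.* Suppose that every $w_j\ge\delta$. Fix $T$, and put $w'=w-\delta\mathbf 1_T\ge0$. If $w'(S)<w'(T)$, then $S$ does not contain $T$, and so
$$w(S)=w'(S)+\delta|S\cap T|<w'(T)+\delta(|T|-1)=w(T)-\delta .$$
A $0$-reduction of $T$ for $w'$ is thus a $\delta$-reduction for $w$. In other words,
$$T\in\mathcal D_\delta(w)\ \Longrightarrow\ T\in\mathcal D_0(w-\delta\mathbf 1_T).\tag{5}$$

*Step 4: random costs.* Put $J=\lceil\log(6B)\rceil$, $\delta=1/J$ and $\bar w=1+\ln(4n)$. Let the $w_j$ be independent, with density $e^{u-\bar w}$ on $u\le\bar w$. The event $\mathcal G=\{w_j\ge\delta\text{ for all }j\}$ has probability at least $1-2ne^{1-\bar w}=1/2$.

The density of $w-\delta\mathbf 1_T$ is everywhere at most $e^{\delta|T|}$ times that of $w$. For $|T|\le J$, the implication (5) therefore gives
$$\mathbb P\big(\mathcal G\text{ and }T\in\mathcal D_\delta(w)\big)\le e\,\mathbb P\big(T\in\mathcal D_0(w)\big).$$
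Sum over all $T$ with $|T|\le J$. Step 2 applies almost surely, so the right-hand sides add up to at most $eB$. Hence there is $w\in\mathcal G$, with all $w_j\le\bar w$, for which $\mathcal D=\mathcal D_\delta(w)$ has at most $2eB<6B$ members of size at most $J$.

By Step 1, a member of size at least $J$ would produce $2^J\ge6B$ such members. So there is none, and $|\mathcal D|<6B=24n\nu$.

*Step 5: lengths.* Each $z^T$ is an integer combination of $\{z^S:S\in\mathcal D\}$ of length at most $B^{\lfloor w(T)/\delta\rfloor}$. This follows by induction on $\lfloor w(T)/\delta\rfloor$: either $T\in\mathcal D$, or a reduction of length at most $B$ lowers that nonnegative integer. If $|T|\le2\nu$, then $w(T)/\delta\le2\nu\bar wJ=O(\nu^3)$. Substitution into Proposition 3.4 gives length $n^\nu B^{O(\nu^3)}=2^{O(\nu^4)}$. ∎

Finally, a small down-closed family has few large members. The following inequality is classical in substance; see [1].

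**Proposition 3.6.** *If $\mathcal D$ is down-closed and $\lambda\ge1$, then $\sum_{S\in\mathcal D}\lambda^{|S|}\le|\mathcal D|^{\log(1+\lambda)}$.*

**Proof.** Put $\tau=\log(1+\lambda)\ge1$. We use induction on the ground set. The claim is clear if the ground set or $\mathcal D$ is empty. Otherwise fix an element, and let $u$ be the fraction of members that contain it. Then $u\le1/2$.

Apply the induction hypothesis to the members that omit the element, and to those that contain it with the element deleted. The sum is at most $|\mathcal D|^\tau\big((1-u)^\tau+\lambda u^\tau\big)$. The last factor is convex in $u$ and equals $1$ at $u=0$ and at $u=1/2$, so it is at most $1$. ∎

## 4 Computational Limits and Guarantees for GBM

### 4.1 Computational Limits: A Dataset on Which Boosting Stalls

The following theorem shows that an ensemble can need enormous weight merely to improve noticeably on the zero predictor.

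**Theorem 4.1.** *For each $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $n$ be large, let $1\le d\le(1-\varepsilon)\log n$, and put $\alpha=d/\log n$. There are a sample $X$ of size $n$, labels $y\in\{\pm1\}^n$ and a number $\Lambda\ge n^{h(\alpha)}/(\log n)^C$ such that:*

*(a) $y\in V_d(X)$ and $\|y\|_{(d)}\ge2^\Lambda$.*

*(b) For every differentiable convex $\phi:\mathbb R\to[0,\infty)$ and every $f\in V_d(X)$,*
$$\frac1n\sum_{i=1}^n\phi\big(y_if(x_i)\big)\ \ge\ \Big(1-\frac1{\log n}\Big)\Big(\phi(0)-|\phi'(0)|\,2^{-\Lambda}\|f\|_{(d)}\Big).$$

*(c) The features are binary. There are at most $n$ of them, and at most $\log n$ if $\alpha\ge1/2$.*

With labels $\pm1$, the squared, Huber, logistic and exponential losses all have the form $\phi(yf)$.

**Proof of Theorem 4.1:** Implicit constants may depend on $\varepsilon$.

*Parameters.* Put $p_0=\lfloor\log(n/\log n)\rfloor$. We choose integers $k$ and $p$, and set $D=kd$.

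- If $d\ge p_0/2$, take $k=1$ and $p=p_0$. For large $n$ we have $d/p_0\le1-\varepsilon/2$, and $h$ is Lipschitz on $[0,1-\varepsilon/2]$. Hence
$$pH(D/p)=p_0\,h(d/p_0)\ge h(\alpha)\log n-O(\log\log n).$$
- If $d<p_0/2$, take $k=\lfloor p_0/(2d)\rfloor$, so that $p_0/4<D\le p_0/2$. Let $p\ge p_0$ be the largest integer with $\binom p{\le D}\le2^{p_0}$. From $(p/D)^D\le2^{p_0}$ we get $p\le16D$. Since $\binom{p+1}{\le D}\le2\binom p{\le D}$,
$$pH(D/p)\ge\log\binom p{\le D}\ge p_0-1\ge\log n-O(\log\log n).$$

In both cases $p_0\le p\le8p_0$, $\binom p{\le D}\le n/\log n$ and $1/16\le D/p\le1-\varepsilon/2$. By (3), $N=N(p,D)\ge n^{h(\alpha)}/(\log n)^{O(1)}$. This is at least a fixed power of $n$, whereas $D\le\log n$. So $\Lambda=N-D$ has the required size.

*Features.* Take $Y$, $c$ and $R^*$ from Proposition 3.3. Give each $x\in Y$ the features $x^S$ with $1\le|S|\le k$. Their number is at most $\binom p{\le D}\le n$, and it equals $p_0$ if $\alpha\ge1/2$. This proves (c).

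A monomial of degree at most $D$ is a product of at most $d$ features, so it is a tree of depth $d$. By Proposition 3.3(a), the trees span all functions on $Y$. Conversely, each weak-learner defines a function $\{0,1\}^p\to\{\pm1\}$ of degree at most $D$. By Möbius inversion, its coefficient at $R^*$ is a signed sum of $2^D$ of its values.

*Labels.* Put $y_x=1$ if $c_x\ge0$ and $y_x=-1$ otherwise, and let $\pi_x=|c_x|/\|c\|_1$. By Proposition 3.3(b), $\|c\|_1\ge1$. Applying Proposition 3.3(c) to each weak-learner in a representation of $f$ gives
$$\Big|\sum_{x\in Y}\pi_x\,y_xf(x)\Big|\le2^{D-N}\|f\|_{(d)}=2^{-\Lambda}\|f\|_{(d)} .\tag{6}$$
Taking $f=y$ proves (a).

*Multiplicities.* Let $n'=n-|Y|\ge n(1-1/\log n)$. Put $\max\{1,\lceil n'\pi_x\rceil\}$ copies of each labeled point $x$ into the sample. This uses at most $n$ points, and we add further copies to reach exactly $n$. Since $\phi$ is nonnegative and lies above its tangent at $0$,
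$$\sum_i\phi\big(y_if(x_i)\big)\ge n'\sum_{x\in Y}\pi_x\phi\big(y_xf(x)\big)\ge n'\Big(\phi(0)+\phi'(0)\sum_{x\in Y}\pi_xy_xf(x)\Big).$$
Together with (6), this proves (b) when its right-hand side is positive. Otherwise (b) is trivial. ∎

We next turn weight into iterations.

**Corollary 4.2.** *Let $\ell(y,f)=\phi(yf)$, where $\phi$ is a fixed smooth, strongly convex function with $\min\phi=0<\phi(0)$. On the dataset of Theorem 4.1 we have $L^*=0$. Consider any method that starts from $f^0=0$, adds one depth-$d$ tree with arbitrary real leaf values per iteration, and keeps $L(f^m)\le L(f^0)$ throughout. Then, as $n\to\infty$,*
$$L(f^M)\ge(1-o(1))\,L(f^0)\qquad\text{for all }M\le2^{\Lambda/2}.$$

**Proof.** A suitable multiple of $y$ has zero loss, so $L^*=0$. Strong convexity and $L(f^m)\le n\phi(0)$ give $\|f^m\|_\infty=O(\sqrt n)$. By (2), each added tree $f^{m+1}-f^m$ has weight $O(\sqrt n)$. Hence $2^{-\Lambda}\|f^M\|_{(d)}=O(\sqrt n\,2^{-\Lambda/2})=o(1)$, and Theorem 4.1(b) applies. ∎

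**Remark 4.3.** The corollary covers every realization of RGBM, under all four selection rules of [15], with line search or with the constant step-size $1/\sigma$. It also covers shrinkage and greedily grown trees. The same proof applies to the logistic and exponential losses, and to methods that are not monotone, as long as each added tree has leaf values of size at most $2^{\Lambda/4}$. A method that refits all earlier coefficients can use fewer iterations, but it must still reach weight $\Omega(2^\Lambda)$ to halve the loss.

### 4.2 Computational Guarantees: Arbitrary Datasets

The next theorem shows that no dataset is substantially worse. Its bound does not involve the number of features.

**Theorem 4.4.** *There is an absolute constant $C_1$ such that the following holds. For every $n\ge2$, every sample $X$ with at most $n$ distinct points, every $d\ge1$ and every $\lambda\ge1$,*
$$\log\Gamma(X,d)\le C_1\nu^4\Big(1+\lambda^{-d}(24n\nu)^{\log(1+\lambda)}\Big),\qquad\text{where }\nu=\lceil\log n\rceil .$$

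The idea is to apply Cramer's rule to a system with one row for each monomial of degree above $d$ in the normal form, in place of one row for each sample point. The normal form has integer coefficients, so the denominators in Cramer's rule cannot be small.

**Proof of Theorem 4.4:** We may assume that the points are distinct. Take $\mathcal D$ from Proposition 3.5, and let $g_1,\dots,g_k$ be the monomials $z^S$ with $S\in\mathcal D$ and $|S|>d$. By Proposition 3.6,
$$k\le\lambda^{-d}(24n\nu)^{\log(1+\lambda)} .\tag{7}$$

Split the representation of each $e_x$ by degree, as $e_x=u_x+\sum_j\Psi_{jx}g_j$. Here $u_x$ uses only monomials of degree at most $d$, each of which has weight at most $1$ by (2), and $\Psi$ is an integer matrix with $k$ rows. Put $Uv=\sum_xv(x)u_x$ and $Q=n2^{C_0\nu^4}$. For every $v\in\mathbb R^X$,
$$v=Uv+\sum_{j=1}^k(\Psi v)_j\,g_j,\qquad\|Uv\|_{(d)}\le Q\|v\|_\infty,\qquad\|\Psi v\|_1\le Q\|v\|_\infty .\tag{8}$$

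Renumber the weak-learners so that $\Psi b_1,\dots,\Psi b_r$ form a basis of $\Psi V_d(X)$. These are integer vectors, and $r\le\min\{k,n\}$. Let $v\in V_d(X)$ with $\|v\|_\infty\le1$, and write
$$\Psi v=\sum_{i=1}^r\beta_i\,\Psi b_i .$$
Select $r$ rows on which this system is nonsingular, and apply Cramer's rule. The denominator is a nonzero integer. By (8) and Hadamard's inequality, each numerator has absolute value at most $Q^r$. Thus $\|\beta\|_1\le nQ^k\le Q^{k+1}$, which also holds trivially if $r=0$.

The remainder $v'=v-\sum_i\beta_ib_i$ satisfies $\Psi v'=0$, so $v'=Uv'$ by (8). It also satisfies $\|v'\|_\infty\le1+\|\beta\|_1$. Consequently
$$\|v\|_{(d)}\le\|\beta\|_1+Q\,(1+\|\beta\|_1)\le3Q^{k+2}.$$
Take logarithms and use (7). ∎

**Proof of Theorem 1.1:** The lower bound on $\log(1/\theta)$ follows from Theorem 4.1(a) and Proposition 2.2.

For the upper bound, take $\lambda=\max\{1,\alpha/(1-\alpha)\}$. Direct substitution gives $\lambda^{-d}n^{\log(1+\lambda)}=n^{h(\alpha)}$. Since $1+\lambda\le1/\varepsilon$, the remaining factor $(24\nu)^{\log(1+\lambda)}$ is at most a fixed power of $\log n$. Now apply Theorem 4.4 and Proposition 2.2.

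It remains to treat $d>(1-\varepsilon)\log n$ in the uniform statement. Theorem 4.4 with $\lambda=(1-\varepsilon)/\varepsilon$ gives
$$1\le\log\big(2/\theta(n,d)\big)\le n^{h(1-\varepsilon)+o(1)} .$$
In this range we also have $0\le h(\alpha)\le h(1-\varepsilon)$. The claim follows because $h(1-\varepsilon)\to0$ as $\varepsilon\to0$. ∎

**Remark 4.5.** Fix a loss as in Corollary 4.2. Let $M(n,d)$ be the largest number of iterations that GBM needs to halve its initial optimality gap, over all samples of size $n$ with labels $\pm1$. By (1), $M(n,d)\le\lceil\sigma/(\mu\,\theta(n,d)^2)\rceil$. By Corollary 4.2, $M(n,d)\ge2^{\Lambda/2}$. Hence $\log M(n,d)$ is within a polylogarithmic factor of $n^{h(\alpha)}$ for all $d\le(1-\varepsilon)\log n$.

## 5 Margins and Threshold Weights

The *margin* of a labeled sample is
$$\max\Big\{\min_i y_if(x_i):\ f\in V_d(X),\ \|f\|_{(d)}\le1\Big\}.$$
By the minimax theorem it equals the weak-learning edge, which governs the classical rate of AdaBoost [7]. Let $\gamma(n,d)$ be its smallest positive value over all samples of size $n$ with labels $\pm1$.

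**Corollary 5.1.** *Theorem 1.1 holds with $\gamma(n,d)$ in place of $\theta(n,d)$.*

**Proof.** The dataset of Theorem 4.1 has positive margin because $y\in V_d(X)$. By (6), its margin is at most $2^{-\Lambda}$.

Conversely, suppose that a labeled sample has positive margin. The polyhedron $\{f\in V_d(X):y_if(x_i)\ge1\text{ for all }i\}$ is nonempty and contains no line, so it has a vertex $f$. Let $X'$ be the subsample on which $y_if(x_i)=1$. Since $f$ is a vertex, restriction to $X'$ is injective on $V_d(X)$.

The restriction of $f$ to $X'$ has entries $\pm1$, so some combination of weak-learners of length at most $\Gamma(X',d)$ agrees with $f$ on $X'$. By injectivity it agrees with $f$ on all of $X$. The margin is therefore at least $1/\Gamma(X',d)$. Theorem 4.4 now applies as in the proof of Theorem 1.1. ∎

Following [21], an integer polynomial $P$ *represents* $F:\{0,1\}^p\to\{0,1\}$ if $F(x)=1$ exactly when $P(x)\ge0$. Its *threshold weight* is $\sum_S|P_S|$. Let $W(p,d)$ be the least number such that every function with a representation of degree at most $d$ has one of degree at most $d$ and threshold weight at most $W(p,d)$.

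**Corollary 5.2.** *We have $\log W(p,\lfloor p/2\rfloor)=\Omega(2^p/p^{5/2})$. For every fixed $\alpha\in(0,1)$,*
$$\log W(p,\lfloor\alpha p\rfloor)=2^{H(\alpha)p+O(\log p)} .$$

**Proof.** Apply Proposition 3.3 with $D=d$. Interpolate the labels $y_x$ from the proof of Theorem 4.1 by a polynomial of degree at most $d$. Its coefficients are rational, so after clearing denominators it represents some Boolean function $F$ on the whole cube.

Let $P$ be any representation of $F$ of degree at most $d$. Then $c_xP(x)\ge0$ for all $x\in Y$, and $c_xP(x)\ge1$ at a point where $c_x=-1$. Proposition 3.3(c) gives $|P_{R^*}|\ge2^{N(p,d)}$, so
$$\log W(p,d)\ge N(p,d).$$
With (3), this proves the lower bound for each $\alpha$. For $d=\lfloor p/2\rfloor$ we have $N(p,d)=\binom q{\lfloor q/2\rfloor+1}$, where $q=p-2s-6$ and $2^s\le8p$. This is $\Omega(2^p/p^{5/2})$.

For the upper bound, first let $\alpha\le1/2$. Every linear threshold function of $t$ Boolean variables has integer coefficients of size $2^{O(t\log t)}$ [18]. Apply this with the $t\le2^{H(\alpha)p}$ monomials of degree at most $d$ as the variables.

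Now let $\alpha>1/2$, and suppose that $P$ represents $F$ in degree at most $d$. The sample $\{0,1\}^p$ with labels $y=2F-1$ has positive margin, as $P+1/2$ shows. So some $f$ of weight at most $1/\gamma(2^p,d)$ satisfies $yf\ge1$ everywhere. Each weak-learner is a polynomial of degree at most $d$, and by Möbius inversion its absolute coefficients sum to at most $3^p$.

Multiply $f$ by $2^p$ and round its coefficients to integers. Rounding changes each value by at most $2^{p-1}$, so the result represents $F$. Its threshold weight is at most $6^p/\gamma(2^p,d)+2^p$. Corollary 5.1 with $n=2^p$ completes the proof. ∎

## 6 Discussion

For decision trees, the guarantee of Lu and Mazumder has the correct worst-case exponent at every depth $\alpha\log n$ with $\alpha<1$, and that exponent is $h(\alpha)$. The obstruction is the weight of the ensembles that fit the data, so subsampling weak-learners or tuning descent step-sizes cannot remove it. A polynomial bound on the number of iterations at these depths requires assumptions on the data beyond the existence of an exact fit. Our hard datasets are highly structured, and the results say nothing about typical data or test error.

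Several gaps remain. We have not optimized the polylogarithmic factors in Theorem 1.1. For $d\ge(1-o(1))\log n$, the theorem identifies the exponent as zero but does not determine the finer order of the MCA. For threshold functions, the logarithm of the largest weight now lies between $\Omega(2^p/p^{5/2})$ and $O(p2^p)$, and the correct power of $p$ is not settled here.

## References

[1] R. Ahlswede and G. O. H. Katona, *Contributions to the geometry of Hamming spaces*, Discrete Math. 17 (1977).

[2] N. Alon and V. H. Vũ, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A 79 (1997).

[3] I. Ben-Eliezer, R. Hod and S. Lovett, *Random low-degree polynomials are hard to approximate*, Comput. Complexity 21 (2012).

[4] M. Black, W. Maxwell and A. Nayyeri, *An incremental span-program-based algorithm and the fine print of quantum topological data analysis*, arXiv:2307.07073.

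[5] J. R. Bitner, G. Ehrlich and E. M. Reingold, *Efficient generation of the binary reflected Gray code and its applications*, Comm. ACM 19 (1976).

[6] F. Criado and A. Newman, *Randomized construction of complexes with large diameter*, arXiv:1905.13524.

[7] Y. Freund and R. E. Schapire, *A decision-theoretic generalization of on-line learning and an application to boosting*, J. Comput. System Sci. 55 (1997).

[8] R. M. Freund, P. Grigas and R. Mazumder, *A new perspective on boosting in linear regression via subgradient optimization and relatives*, Ann. Statist. 45 (2017).

[9] J. H. Friedman, *Greedy function approximation: a gradient boosting machine*, Ann. Statist. 29 (2001).

[10] A. Golovnev, Z. Guo, P. Hatami, S. Nagargoje and C. Yan, *Hilbert functions and low-degree randomness extractors*, arXiv:2405.10277.

[11] J. Håstad, *On the size of weights for threshold gates*, SIAM J. Discrete Math. 7 (1994).

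[12] A. Kalai and S. Vempala, *Efficient algorithms for online decision problems*, J. Comput. System Sci. 71 (2005).

[13] P. Keevash and B. Sudakov, *Set systems with restricted cross-intersections and the minimum rank of inclusion matrices*, SIAM J. Discrete Math. 18 (2005).

[14] H. Lu, S. P. Karimireddy, N. Ponomareva and V. Mirrokni, *Accelerating gradient boosting machines*, AISTATS 2020.

[15] H. Lu and R. Mazumder, *Randomized gradient boosting machine*, SIAM J. Optim. 30 (2020); arXiv:1810.10158.

[16] I. Mukherjee, C. Rudin and R. E. Schapire, *The rate of convergence of AdaBoost*, J. Mach. Learn. Res. 14 (2013).

[17] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica 7 (1987).

[18] S. Muroga, I. Toda and S. Takasu, *Theory of majority decision elements*, J. Franklin Inst. 271 (1961).

[19] A. Newman, *Small simplicial complexes with prescribed torsion in homology*, arXiv:1707.09271.

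[20] V. V. Podolskii, *Perceptrons of large weight*, Probl. Inf. Transm. 45 (2009).

[21] V. V. Podolskii, *Lower bound on weights of large degree threshold functions*, Log. Methods Comput. Sci. 9(2:13) (2013).

[22] N. Ta-Shma, *A simple proof of the isolation lemma*, Electronic Colloquium on Computational Complexity, 2015.

[23] M. Telgarsky, *A primal-dual convergence analysis of boosting*, J. Mach. Learn. Res. 13 (2012).

[24] A. Wigderson and A. Yehudayoff, *Population recovery and partial identification*, Mach. Learn. 102 (2016).

[25] N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon, *Affine-invariant cubic Newton with weak learners*, arXiv:2610.33516.
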